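\documentclass[12pt,draftclsnofoot,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newcommand{\mulow}{\underline{\mu_x}}
\allowdisplaybreaks

\begin{document}

\title{A Short Convergence Proof for Proximal Gradient-Based Unfolding with Momentum}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
ALPGM-MM is an unfolded proximal gradient network with momentum, designed by Zou, Zhou, Chen, and Eldar for joint activity detection and channel estimation. Their main theorem says that the network produces no false positives and that its error contracts, down to a noise floor, first by a factor $c<1$ and later by the factor $1-\sqrt{1-c}$. The existing proof diagonalizes a block companion matrix, under a small-noise assumption and an explicit parameter schedule. We obtain the same conclusion, under weaker versions of these assumptions, from the triangle inequality and one inequality for an affine function on $[0,1]$. The proof is self-contained and gives a leading constant that is no larger than the original one. We also examine the two assumptions, which appear in the original proof but not in the printed statement. They cannot both be omitted in general, but both can be omitted when the sparsity bound is at least eight.
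\end{abstract}

\section{Introduction}

In grant-free random access, a base station must determine from a short pilot signal which devices are active and what their channels are. Since few devices transmit at once, this amounts to recovering a matrix with few nonzero rows. Algorithm unfolding addresses such problems by turning each step of a thresholding method into a network layer with its own parameters.

The authors in \cite{chen2018,liu2019} proved linear convergence of unfolded soft thresholding by choosing each threshold just large enough to exclude false positives. This argument was carried over to row-sparse matrices in \cite{shi2021}, and non-convex penalties were treated in \cite{yang2020}. Momentum was added in \cite{chen2021}, where it is shown that, for small noise, suitable parameters eventually improve the contraction factor from $c$ to $1-\sqrt{1-c}$. Building on these works, Zou, Zhou, Chen, and Eldar \cite{zou} combined momentum with the group minimax concave penalty (MCP). Their Theorem~1 asserts the same improvement for the resulting network, the analytic learned proximal gradient method with momentum (ALPGM-MM).

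The proof in \cite{zou}, which adapts that of \cite{chen2021}, is the only one we know of. It bounds the subgradients of the MCP, recenters the iteration at the least-squares solution on the true support, and controls that solution by Gershgorin's theorem. It then diagonalizes a block companion matrix and invokes bounds on the three factors. A further induction keeps the iterates in the region where this linear description is valid. The recent analysis in \cite{mukho2026}, for a different algorithm, likewise passes to a spectral study of the heavy-ball iteration once the support is found.

In this paper, we show that none of these steps is needed for ALPGM-MM. Its momentum is small enough to be treated as an error term without losing the asserted rate. Our contributions are the following.
\begin{itemize}
\item We prove the theorem of \cite{zou} by an induction whose hypothesis is the asserted error bound itself, read in the $\ell_{2,1}$-norm. The two rates, the switching layer, and the noise floor are unchanged. We use only one of the three noise conditions in \cite{zou} and allow a wider family of parameters.
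\item We clarify which hypotheses the theorem needs. The printed statement constrains the momentum and concavity parameters only through their limits and does not restrict the noise. Read in this way, it has a counterexample with sparsity bound $s=1$, but it is true for every $s\ge8$. These two supplements are not used in the short proof.
\end{itemize}

Several ingredients are borrowed. The no-false-positive argument and the initial factor $c$ come from \cite{chen2018,liu2019,shi2021} and are also used in \cite{zou}. The observation that thresholding stops acting on the support once the error is small appears in \cite{maleki2009,chen2021,zou}. Estimating a momentum term by the triangle inequality is familiar from accelerated hard thresholding \cite{kyrillidis,khanna,sun}. What we add is the inequality \eqref{eq:key}, which shows that this crude estimate already gives the factor $1-\sqrt{1-c}$, and an induction that handles the noise and both phases together.

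Section II recalls the network and the statement to be proved. Section III presents our results, and Section IV concludes. The short proof is in Appendix A.

Notations: $\bm X_{i,:}$ is row $i$ of $\bm X$, and $\bm X_{S,:}$ consists of the rows indexed by $S$. We write $\|\bm X\|_{2,1}=\sum_i\|\bm X_{i,:}\|_2$, so that $\|\bm X\|_F\le\|\bm X\|_{2,1}$. The index set of the nonzero rows is $\operatorname{supp}(\bm X)$.

\section{System Model and Problem Formulation}

\subsection{System Model}

There are $N$ devices, $M$ antennas, and pilots of length $L<N$, collected in $\bm S\in\mathbb C^{L\times N}$. After separating real and imaginary parts, the observation is
\begin{equation}
\bm Y=\tilde{\bm S}\bm X^*+\bm Z,\qquad
\tilde{\bm S}=\begin{bmatrix}\operatorname{Re}\bm S&-\operatorname{Im}\bm S\\ \operatorname{Im}\bm S&\operatorname{Re}\bm S\end{bmatrix},\qquad \bm X^*\in\mathbb R^{2N\times M}.
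\end{equation}
Let $S=\operatorname{supp}(\bm X^*)$. Given an integer $s\ge1$ and numbers $0<\mulow\le\mu_x$ and $\epsilon\ge0$, the class $\mathcal X$ consists of all pairs $(\bm X^*,\bm Z)$ with
\begin{equation}
|S|\le s,\qquad \mulow\le\|\bm X^*_{i,:}\|_2\le\mu_x\quad(i\in S),\qquad \|\bm Z\|_F\le\epsilon .
\end{equation}

\subsection{ALPGM-MM}

The weight matrix is $\bm B=\tilde{\bm S}^{\mathrm T}\bm G^{\mathrm T}\bm G$, where the square matrix $\bm G$ is such that $\bm D=\bm G\tilde{\bm S}$ has unit columns. Thus $\bm B\tilde{\bm S}=\bm D^{\mathrm T}\bm D$ has unit diagonal. The largest modulus of its off-diagonal entries is the coherence $\phi$, which is positive because $L<N$. We fix $\mu_B\ge\|\bm B\|_{2,1}$.

With the step size $\gamma_k=1$ required by the theorem, and with $\bm X^{-1}=\bm X^0=\bm 0$, the layers are
\begin{equation}\label{eq:net}
\bm X^{k+1}=P_k\big(\bm X^k+\bm B(\bm Y-\tilde{\bm S}\bm X^k)+\beta_k(\bm X^k-\bm X^{k-1})\big),\qquad k\ge0 .
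\end{equation}
The MCP proximal operator $P_k$ has parameters $\theta_k\le1/(2\eta_k)$ and acts on each row $\bm v$ by
\begin{equation}\label{eq:prox}
P_k(\bm v)=\begin{cases}
\bm 0,&\|\bm v\|_2\le\theta_k,\\[2pt]
\dfrac{\|\bm v\|_2-\theta_k}{1-2\theta_k\eta_k}\,\dfrac{\bm v}{\|\bm v\|_2},&\theta_k<\|\bm v\|_2\le1/(2\eta_k),\\[6pt]
\bm v,&\|\bm v\|_2>1/(2\eta_k).
\end{cases}
\end{equation}
It is hard thresholding when $1/(2\eta_k)=\theta_k$, and the identity when $\theta_k=0$. In the middle case it shortens $\bm v$ by $\theta_k(1-2\eta_k\|\bm v\|_2)/(1-2\eta_k\theta_k)\in[0,\theta_k]$. Hence, in all cases,
\begin{equation}\label{eq:bias}
\|P_k(\bm v)-\bm v\|_2\le\theta_k .
\end{equation}

\subsection{Problem Formulation}

Throughout, we assume $c=(2s-1)\phi<1$, and we set
\begin{equation}
q=1-\sqrt{1-c},\quad \hat\beta=\frac{q^2}{2s},\quad \rho=(s-1)\phi,\quad \delta=\mu_B\epsilon,\quad \nu=\frac{(1+s)\delta}{1-c}.
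\end{equation}
Note that $c=q(2-q)$ and $0<q<c$. The thresholds are
\begin{equation}\label{eq:theta}
\theta_k=\phi e_k+\delta\le\frac1{2\eta_k},\qquad\text{where}\quad e_k=\sup_{\mathcal X}\|\bm X^k-\bm X^*\|_{2,1}.
\end{equation}
The remaining conditions printed in \cite[Theorem 1]{zou} are
\begin{equation}\label{eq:limits}
\beta_k\to\hat\beta,\qquad \eta_k\to\frac1{2\theta_k}\qquad(k\to\infty).
\end{equation}
The second may be understood as convergence of the difference to $0$ or of the ratio to $1$; our results hold with either meaning. The conclusion is that, for a constant $C_0>0$, all pairs in $\mathcal X$, and all $k$,
\begin{equation}\label{eq:goal}
\operatorname{supp}(\bm X^k)\subseteq S,\qquad \|\bm X^k-\bm X^*\|_F\le C_0\prod_{t=1}^kc_t+\nu .
\end{equation}
Here the factors, taken at the largest values that \cite{zou} permits, are
\begin{equation}\label{eq:rates}
c_t=\begin{cases}c,&t\le K_0+1,\\ q,&t>K_0+1,\end{cases}\qquad
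K_0=\left\lceil\frac{\log\mulow-\log(6C_0)}{\log c}\right\rceil+1 .
\end{equation}

The proof in \cite[Appendix A]{zou} opens by specifying the setting in which this conclusion is derived:
\begin{enumerate}
\item The noise level obeys three upper bounds, one of which is $\nu\le\mulow/6$.
\item The limits \eqref{eq:limits} are realized by one schedule. The momentum is $\beta_k=0$ for $k\le K_0$ and $\beta_k=\hat\beta$ afterwards, and $\eta_k=1/(2\theta_k)$ exactly when $k\ge K_0$.
\end{enumerate}
The constant used there is
\begin{equation}\label{eq:oldC}
C_0=\max\Bigg\{s\mu_x,\ \frac{8\mu_xs\sqrt s\,(1+\hat\beta)}{c\sqrt{4\hat\beta-(\hat\beta+\rho)^2}}\Bigg\}.
\end{equation}
Some such specification is necessary, as Proposition~\ref{prop:counter} will show. Our task is to prove \eqref{eq:goal} in a setting that contains this one.

\section{Proposed Convergence Analysis}

\subsection{Main Result}

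\begin{theorem}\label{thm:main}
Choose any $C_0\ge s\mu_x$, and define $K_0$ and $c_t$ by \eqref{eq:rates}. Suppose that \eqref{eq:theta} holds, that $\nu\le\mulow/6$, and that
\begin{equation}\label{eq:schedule}
\beta_k=0\quad(k\le K_0),\qquad\quad
|\beta_k|\le\hat\beta\ \text{ and }\ \frac1{2\eta_k}\le2\theta_k\quad(k>K_0).
\end{equation}
Then the iterates \eqref{eq:net} satisfy \eqref{eq:goal} for every pair in $\mathcal X$ and every $k\ge0$. The error bound holds even in the $\ell_{2,1}$-norm.
\end{theorem}
\begin{proof}
The proof is given in Appendix A.
\end{proof}

The schedule of \cite{zou} satisfies \eqref{eq:schedule}, so Theorem~\ref{thm:main} contains the result derived there. It also allows $C_0=s\mu_x$ in place of \eqref{eq:oldC}. This repairs a defect, because the quantity under the square root in the denominator of \eqref{eq:oldC} is negative for all $s\ge8$; see \eqref{eq:damped}.

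The mechanism is as follows. The factor $c=\rho+s\phi$ is the sum of the interference $\rho$ between active rows and the thresholding bias $s\phi$. After layer $K_0$ the active rows are too large to be shrunk, and only $\rho$ remains. Against a bound that decays by the factor $q$, momentum costs at most $\hat\beta(1+1/q)$, which fits into the gap between $\rho$ and $q$.

In particular, the improved factor in this guarantee comes from the disappearance of the bias. If all $\beta_k$ vanish, the same induction works with $\rho<q$ in place of $q$. This compares upper bounds only, and does not contradict the gains from momentum observed in trained networks. Our argument uses the factor $1/(2s)$ in $\hat\beta$, and we make no claim about the larger momentum $q^2$ of \cite{chen2021}.

\subsection{Parameters Constrained Only in the Limit}

We next ask whether \eqref{eq:theta} and \eqref{eq:limits} alone imply \eqref{eq:goal}. In general they do not, even without noise.

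\begin{proposition}\label{prop:counter}
There is an instance with $s=1$, $c=0.99$, and $\epsilon=0$ in which \eqref{eq:theta} and \eqref{eq:limits} hold, but $\bm X^k$ does not converge to $\bm X^*$ for some pair in $\mathcal X$. Hence \eqref{eq:goal} fails for every $C_0$.
\end{proposition}
\begin{proof}
The instance is constructed in Appendix B.
\end{proof}

Such failures are confined to very small sparsity bounds.

\begin{theorem}\label{thm:limits}
Let $s\ge8$ and let $\epsilon\ge0$ be arbitrary. For all parameter sequences satisfying \eqref{eq:theta} and \eqref{eq:limits}, there is a constant $C_0$, which may depend on these sequences, such that \eqref{eq:goal} holds for every pair in $\mathcal X$ and every $k\ge0$.
\end{theorem}
\begin{proof}
The proof is given in Appendix C.
\end{proof}

We do not determine whether Theorem~\ref{thm:limits} extends to $2\le s\le7$. Theorem~\ref{thm:main} applies to every $s\ge1$.

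\section{Conclusion}

We proved the convergence theorem for ALPGM-MM by applying the triangle inequality to the network update and checking one scalar inequality. The argument keeps the original rates and noise floor while weakening the assumptions of the original proof. We also showed that limit conditions on the parameters are insufficient in general, and sufficient at every noise level when $s\ge8$.

\appendix

\subsection{Proof of Theorem \ref{thm:main}}

Put $\bm E^k=\bm X^k-\bm X^*$ and $\bm Q=\bm I-\bm B\tilde{\bm S}$. Then \eqref{eq:net} reads
\begin{equation}\label{eq:V}
\bm X^{k+1}=P_k(\bm X^*+\bm V^k),\qquad \bm V^k=\bm Q\bm E^k+\beta_k(\bm E^k-\bm E^{k-1})+\bm B\bm Z .
\end{equation}
The matrix $\bm Q$ has zero diagonal and entries of modulus at most $\phi$. Also, $\|\bm B\bm Z\|_{2,1}\le\|\bm B\|_{2,1}\|\bm Z\|_F\le\delta$.

\subsubsection{No-false-positive property}
Suppose that $\bm E^k$ and $\bm E^{k-1}$ vanish outside $S$, as they do for $k=0$. For $i\notin S$ we then have $\|\bm V^k_{i,:}\|_2\le\phi e_k+\delta=\theta_k$, so $\bm X^{k+1}_{i,:}=\bm 0$. Hence $\operatorname{supp}(\bm X^k)\subseteq S$ for all $k$. Since each column of $\bm Q_{S,S}$ has absolute sum at most $\rho$, it follows that
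\begin{equation}\label{eq:step}
\|\bm V^k_{S,:}\|_{2,1}\le\rho e_k+|\beta_k|(e_k+e_{k-1})+\delta .
\end{equation}

\subsubsection{Convergence analysis}
We first show that
\begin{equation}\label{eq:key}
\rho+\hat\beta\,(1+1/q)<q .
\end{equation}
Since $\phi=q(2-q)/(2s-1)$, the left side divided by $q$ equals
\[
\frac{(s-1)(2-q)}{2s-1}+\frac{1+q}{2s}.
\]
This is an affine function of $q$. Its value at $q=0$ is $1-\frac1{2s-1}+\frac1{2s}<1$, and its value at $q=1$ is $\frac{s-1}{2s-1}+\frac1s\le1$. As $0<q<1$, this proves \eqref{eq:key}.

Let $b_k=C_0\prod_{t=1}^kc_t+\nu$ be the asserted bound. Because $c_{k+1}\le c$,
\begin{equation}\label{eq:b}
b_{k+1}=c_{k+1}b_k+(1-c_{k+1})\nu\ \ge\ c_{k+1}b_k+(1+s)\delta .
\end{equation}
In particular, $b_{k-1}\le b_k/q$ for $k\ge1$. We prove $e_k\le b_k$ by induction, starting from $e_0\le s\mu_x\le b_0$. Assume that it holds up to index $k$.

(i) Let $k\le K_0$. Then $\beta_k=0$, so \eqref{eq:bias}, \eqref{eq:step}, and \eqref{eq:b} give
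\[
e_{k+1}\le\rho e_k+\delta+s\theta_k=ce_k+(1+s)\delta\le b_{k+1}.
\]

(ii) Let $k>K_0$. The choice of $K_0$ and the noise condition give $b_{k+1}\le b_k\le C_0c^{K_0}+\nu<\mulow/3$. By \eqref{eq:step}--\eqref{eq:b},
\begin{equation}\label{eq:late}
\|\bm V^k_{S,:}\|_{2,1}\le\big(\rho+\hat\beta(1+1/q)\big)b_k+\delta\le qb_k+\delta\le b_{k+1}<\mulow/3 .
\end{equation}
Thus every row of $\bm X^*+\bm V^k$ indexed by $S$ has norm greater than $2\mulow/3$. On the other hand, $\theta_k\le cb_k+(1-c)\nu\le b_k$, so $1/(2\eta_k)\le2\theta_k<2\mulow/3$. By \eqref{eq:prox}, $P_k$ leaves these rows unchanged. Therefore $\bm E^{k+1}_{S,:}=\bm V^k_{S,:}$, and \eqref{eq:late} gives $e_{k+1}\le b_{k+1}$.

This completes the induction, and $\|\bm E^k\|_F\le e_k\le b_k$ is the bound in \eqref{eq:goal}. \hfill$\square$

\subsection{Proof of Proposition \ref{prop:counter}}

Take $L=M=1$, $N=2$, $\bm S=[1,\ e^{\mathrm i\alpha}]$ with $\cos\alpha=0.99$, and $\bm G=\bm I$. Then $\phi=0.99$. Since $\bm D\bm D^{\mathrm T}=2\bm I$, this choice also minimizes the design objective $\|\bm D^{\mathrm T}\bm D-\bm I\|_F$ of \cite{zou} among matrices with unit columns. Let $s=1$, $\epsilon=0$, $\mu_x=1$, and $\mulow=\phi^3$. Then $q=0.9$ and $\hat\beta=0.405$. Use $\beta_k=\hat\beta$ and $1/(2\eta_k)=\theta_k=\phi e_k$ in every layer, so that \eqref{eq:theta} and \eqref{eq:limits} hold.

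The no-false-positive argument in Appendix A uses only \eqref{eq:theta}. By symmetry of signs, it is therefore enough to follow a single nonzero entry $y\in[\phi^3,1]$. Write its estimate as $u_ky$. By \eqref{eq:V}, the next ratio $u_{k+1}$ equals the candidate
\[
v_k=1+\hat\beta(u_k-u_{k-1})
\]
if $|v_k|y>\theta_k$, and equals $0$ otherwise.

Say that $y$ has level $j\in\{0,1,2,3\}$ if $\phi^{j+1}<y\le\phi^j$. We claim that at level $j$ we have $u_k=0$ for $k\le j$, after which $u_k$ repeats the cycle
\begin{equation}\label{eq:cycle}
1,\quad 1+\hat\beta,\quad 1+\hat\beta^2,\quad 0,\quad 0 .
\end{equation}
Assume this for all levels up to index $k$. For $k\equiv0,1,2,3,4\pmod5$, the lowest level with $u_k=0$ is then $0,1,2,3,0$, respectively. A zero estimate has error $y$, while a nonzero estimate has error at most $\hat\beta<\phi^3$. Hence
\[
\theta_k=\phi,\ \phi^2,\ \phi^3,\ \phi^4,\ \phi\qquad\text{for } k\equiv0,1,2,3,4\pmod 5 .
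\]
At level $j$ there are three cases.
\begin{itemize}
\item If $u_{k-1}=u_k=0$, then $v_k=1$. Either $k<j$, in which case $y\le\phi^{k+1}=\theta_k$ and $u_{k+1}=0$, or $k\equiv j\pmod5$, in which case $y>\phi^{j+1}=\theta_k$ and $u_{k+1}=1$.
\item If $u_k$ is the first or second term of \eqref{eq:cycle}, then $v_k$ is $1+\hat\beta$ or $1+\hat\beta^2$. It is kept, because $(1+\hat\beta^2)\phi^3>1>\theta_k$.
\item If $u_k$ is the third or fourth term, then $v_k$ is $1-\hat\beta^2+\hat\beta^3$ or $1-\hat\beta-\hat\beta^3$. Both lie in $(0,0.91)$, whereas $\theta_k\ge\phi^4>0.96$. Thus $u_{k+1}=0$.
\end{itemize}
This proves the claim. For $y=1$ the error equals $1$ infinitely often, whereas the bound in \eqref{eq:goal} is at most $C_0c^k\to0$. \hfill$\square$

\subsection{Proof of Theorem \ref{thm:limits}}

The no-false-positive property, \eqref{eq:step}, and \eqref{eq:key} remain valid, since their proofs use neither the noise condition nor \eqref{eq:schedule}. Let $f_k=\sup_{\mathcal X}\|\bm E^k\|_F$. This is finite, and $f_k\le e_k\le\sqrt s\,f_k$. Since $c_t\ge q$, it suffices to find $C_0$ with $f_k\le C_0q^k+\nu$ for all $k$.

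\subsubsection{Limiting error}
For $s\ge8$ we have $\hat\beta^{1/2}\le q/4$. As $2x-x^2$ increases on $[0,1]$,
\begin{equation}\label{eq:damped}
2\hat\beta^{1/2}-\hat\beta\le\frac{q(8-q)}{16}\le\frac7{16}\,q(2-q)<\frac{s-1}{2s-1}\,c=\rho .
\end{equation}
Define polynomials by $h_{-1}=0$, $h_0=1$, and $h_{j+1}(\lambda)=(\lambda+\hat\beta)h_j(\lambda)-\hat\beta h_{j-1}(\lambda)$. We use the classical link between two-step iterations and Chebyshev polynomials \cite{golub}. Comparing recurrences gives
\[
h_j(\lambda)=\hat\beta^{j/2}\,U_j\big((\lambda+\hat\beta)/(2\hat\beta^{1/2})\big),
\]
where $U_j$ is the Chebyshev polynomial of the second kind. The function $|U_j|$ is even, is at most $U_j(1)$ on $[-1,1]$, and is nondecreasing on $[1,\infty)$. By \eqref{eq:damped}, it follows that $|h_j(\lambda)|\le w_j:=h_j(\rho)$ for $|\lambda|\le\rho$. The matrix $\bm Q_{S,S}$ is symmetric with spectrum in $[-\rho,\rho]$, so $\bm H_j=h_j(\bm Q_{S,S})$ has operator norm at most $w_j$.

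The roots $z_1,z_2$ of $z^2-(\rho+\hat\beta)z+\hat\beta$ are positive by \eqref{eq:damped}, and their sum is less than $1$ by \eqref{eq:key}. Since $w_j=\sum_{i=0}^jz_1^iz_2^{j-i}$,
\begin{equation}\label{eq:sum}
\sum_{j\ge0}w_j=\frac1{(1-z_1)(1-z_2)}=\frac1{1-\rho}.
\end{equation}

By \eqref{eq:V} and \eqref{eq:bias}, we can write $\bm E^{k+1}_{S,:}=(\bm Q_{S,S}+\hat\beta\bm I)\bm E^k_{S,:}-\hat\beta\bm E^{k-1}_{S,:}+\bm R^k$. The remainder $\bm R^k$ collects the noise, the thresholding bias, and the deviation of $\beta_k$ from $\hat\beta$. The bias has Frobenius norm at most $\sqrt s\,\theta_k\le s\phi f_k+\sqrt s\,\delta$, so
\[
\|\bm R^k\|_F\le r_k:=s\phi f_k+(1+\sqrt s)\delta+|\beta_k-\hat\beta|(f_k+f_{k-1}).
\]
For $k>n\ge1$, the solution of this recurrence is
\[
\bm E^k_{S,:}=\bm H_{k-n}\bm E^n_{S,:}-\hat\beta\bm H_{k-n-1}\bm E^{n-1}_{S,:}+\sum_{t=n}^{k-1}\bm H_{k-1-t}\bm R^t ,
\]
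and therefore
\begin{equation}\label{eq:conv}
f_k\le w_{k-n}f_n+\hat\beta w_{k-n-1}f_{n-1}+\sum_{t=n}^{k-1}w_{k-1-t}\,r_t .
\end{equation}
Since $\rho+s\phi=c<1$, we can fix $n$ so that $\kappa=(s\phi+2\sup_{t\ge n}|\beta_t-\hat\beta|)/(1-\rho)<1$. By \eqref{eq:sum} and \eqref{eq:conv}, $f_k$ is at most a constant plus $\kappa\max_{t<k}f_t$, so the sequence $(f_k)$ is bounded. Let $f$ be its upper limit. Taking upper limits in \eqref{eq:conv} gives $(1-\rho)f\le s\phi f+(1+\sqrt s)\delta$, that is,
\begin{equation}\label{eq:limsup}
f\le\frac{(1+\sqrt s)\delta}{1-c}.
\end{equation}

\subsubsection{Convergence rate}
If $\delta>0$, then \eqref{eq:limsup} gives $f<\nu$. Thus $f_k\le\nu$ for all but finitely many $k$, and a large $C_0$ covers the exceptions.

If $\delta=0$, then $e_k\to0$ and $\theta_k\to0$, so $1/(2\eta_k)\to0$ by \eqref{eq:limits}. By \eqref{eq:step}, $\bm V^k_{S,:}\to\bm 0$ uniformly on $\mathcal X$. For large $k$, the operator $P_k$ therefore leaves the rows indexed by $S$ unchanged, and
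\[
e_{k+1}\le\rho e_k+|\beta_k|(e_k+e_{k-1}).
\]
Since \eqref{eq:key} is strict, we also have $\rho+|\beta_k|(1+1/q)\le q$ for large $k$. Choose $m\ge1$ such that both inequalities hold for $k\ge m$, and choose $C_0$ such that $e_k\le C_0q^k$ for $k\le m$. By induction, $f_k\le e_k\le C_0q^k$ for all $k$. \hfill$\square$

\end{document}
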